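\documentclass[hidelinks]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\DROP}{\texttt{DROP}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ci}{\mathrel{\perp\mspace{-10mu}\perp}}

\title{Mimic and Classify is Complete :\\
From a Weak Conditional Independence Test to a Generator}
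\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given i.i.d.\ samples of $(X,Y,Z)$, the \textbf{Mimic and Classify} paradigm of Sen et al.\ tests conditional independence (CI) by generating a surrogate for $Y$ from $Z$ and training a classifier to detect the substitution. Existing guarantees assume a good generator and deduce a good test. We prove a converse. Take any null model that is preserved by selecting on $Z$ and by reducing $X$ and $Y$ separately to bits. Suppose some test has power above its level against one elementary alternative: two weakly correlated fair bits, independent of $Z$. Using this test as a black box, we train in polynomial time a generator that fools tree-ensemble and product-feature classifiers, starting from any sampler that covers the law of $Y$ given $Z$ with bounded density ratio. The measures are arbitrary, no dimension enters the reduction, and neither conditional law need be learnable. The resulting CI test has finite-sample level however the classifier is trained, and detects all dependence that the classifier can expose. When $X$ and $Y$ take finitely many values, efficient CI testing is possible \emph{if and only if} efficient mimicking and efficient classification both are. For tests that tolerate a fixed perturbation of the alternative, the sample overhead is quadratic, which is optimal.
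\end{abstract}

\section{Introduction}

Causal discovery, variable selection and the fitting of graphical models all rely on tests of conditional independence. The \textbf{CI-Testing} problem reads: \emph{from i.i.d.\ samples of a law $P$ of $(X,Y,Z)$, decide between $\cH_0: X\ci Y\mid Z$ and its negation $\cH_1$.} For continuous $Z$, no test is both valid under all of $\cH_0$ and powerful \cite{sp}, so validity is required only on a \emph{null model} $\cN$ of CI laws. Sen, Shanmugam, Asnani, Rahimzamani and Kannan \cite{mc} proposed to split the problem into a generative step and a classification step. We study whether anything is lost by this split, with four concerns in view:

\textbf{(C1) Necessity:} A model might admit an efficient test although no adequate generator can be learned.

\textbf{(C2) Validity:} A strong classifier might detect the errors of the generator and cause false rejections.

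\textbf{(C3) Cost:} Training a generator might take far more samples or time than testing directly.

\textbf{(C4) General Measures:} The variables may be high-dimensional and need not have densities.

\subsection{Prior Art}

The known guarantees go from generators to tests. Model-X methods take one conditional law as known or accurately estimated \cite{crt,cpt}. Nearest-neighbor and local permutation methods obtain a surrogate from smoothness \cite{ccit,knbw}. Neural generators are used in \cite{gcit,dgan,zhys,zys}, and regressions in the generalized covariance measure \cite{sp}. Validity is then deduced from a small estimation error, or from a small product of two such errors. On the negative side, \cite{sp,knbw,suth} prove impossibility for very large null models, and \cite{he} traces the failures of kernel tests to errors in estimated conditional mean embeddings. These results do not say what an arbitrary successful test must be able to compute.

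The paper \cite{mc} asked whether a loose imitation of the CI distribution is enough. Its Theorem 1 asserts that, once the generator covers the support, the Bayes errors of the classifiers with and without access to $X$ agree only under $\cH_0$. This implication does not hold. Let $Z$ be irrelevant, $X$ a fair bit and $\Pr(Y=1\mid X)=0.4+0.2X$, and let the generator output $1$ with probability $0.9$. Both total variation distances equal $0.4$, so the two errors agree. (Adding independent uniform $[0,1)$ noise to the bits gives an example with densities.) We do not use that assertion. Coverage will instead be the starting point for training.

The closest results to ours come from learning theory. Vadhan \cite{vadhan} and Kothari and Livni \cite{kl} turn an algorithm that tells structured labels from random ones into a learner, by a hybrid argument and boosting. Vadhan's theorem corresponds to the noiseless model $X=Y=c(Z)$, where a generator is a learner for $c$. In a general CI model, neither conditional law need be learnable (Section \ref{sec:cand}). We also borrow the method of correcting a simulator whenever a distinguisher succeeds. It underlies the regularity lemma of \cite{ttv}, multicalibration \cite{hkrr} and outcome indistinguishability \cite{oi}, and the entropy potential appears in \cite{vz}. That a predictor can be indistinguishable without being accurate is studied in \cite{hp}. Reweighting a generator by discriminator scores is due to \cite{bgm,drs}.

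This leaves the following question: \textbf{\emph{whenever conditional independence can be tested efficiently by any method, can it be tested efficiently by mimicking and classifying?}}

\subsection{Main Contributions}

We show that it can, for closed null models (Definition \ref{def:view}) and the classifiers and samplers of Definitions \ref{def:score} and \ref{def:cover}. To our knowledge this is the first general reduction from conditional generation to CI-Testing.

\textbf{A Test Contains a Generator:} A test that detects correlation between two fair bits when $Z$ is irrelevant can be converted, with polynomial overhead, into a procedure that trains a generator for general $(X,Y,Z)$ \textbf{(C1, C4)}. This is Theorem \ref{thm:main}.

\textbf{From One Alternative to All:} The resulting test has finite-sample level for every way of training the classifier \textbf{(C2)}. If correlated bits can be detected at every strength, then some valid test is consistent against every conditionally dependent law (Section \ref{sec:finite}).

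\textbf{An Equivalence:} For finite alphabets, a polynomial-time CI test exists exactly when both steps can be carried out in polynomial time (Theorem \ref{thm:equiv}).

\textbf{Lower Bounds:} A quadratic loss in samples is unavoidable \textbf{(C3)}, and Theorem \ref{thm:main} is false for unrestricted classifiers (Section \ref{sec:lower}).

\section{Our Approach: Test, Mimic and Classify}

The variables take values in standard Borel spaces $\cX,\cY,\cZ$, with $\{0,1\}\subseteq\cX,\cY$. Logarithms are natural unless marked. A \emph{mimic} is a kernel $q(\cdot|z)$ on $\cY$, given as a sampler. We write $\hat Y$ for a draw from $q(\cdot|Z)$ that is independent of $(X,Y)$ given $Z$. The \emph{advantage} of a bounded function $w$ against $q$ is
\[
\adv(w,q)=\EE\, w(X,Y,Z)-\EE\, w(X,\hat Y,Z).
\]
A $0/1$ classifier $w$ has error $(1-\adv(w,q))/2$ on a balanced mixture of real and mimicked samples.

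\begin{definition}[Views and closed models]\label{def:view}
Let $\phi:\cX\to[0,1]$, $\psi:\cY\to[0,1]$ and $S\subseteq\cZ$ be measurable, with $P_Z(S)>0$. Given $(X,Y,Z)\sim P$, draw independent bits $B,B'$ with means $\phi(X),\psi(Y)$. The law of $(B,B',Z)$ given $Z\in S$ is a \emph{view} of $P$. A null model is \emph{closed} if it contains all views of its members.
\end{definition}

Every view of a CI law is CI. Closed models arise when the law of $Z$ is left free and one restricts how $Z$ acts on $X$, on $Y$, or on both. Examples are smoothness in total variation, dependence on a few unknown coordinates, and dependence through an unknown index from a given family.

A \emph{table} is a law on $\{0,1\}^2$. Let $r_\eps$ be the table of two fair bits that agree with probability $(1+\eps)/2$. Throughout, $0<\eps\le 1/4$.

\begin{definition}[Base test]\label{def:base}
A randomized test $T$ on $n$ samples is an \emph{$(n,\eps,\Delta)$-base test} for $P$, where $\Delta>0$, if for some $\alpha_0$:
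\begin{itemize}
\item[(i)] it rejects with probability at most $\alpha_0$ under every view of $P$;
\item[(ii)] it rejects with probability at least $\alpha_0+\Delta$ under $r_\eps\otimes P_Z(\cdot|S)$, whenever $P_Z(S)>0$.
\end{itemize}
It has \emph{slack} $\gamma\in(0,\eps]$ if (ii) persists when $r_\eps$ is replaced by any $z$-dependent table $r(z)$ with $\sup_z\|r(z)-r_\eps\|_1\le\gamma$.
\end{definition}

Any test that is valid on a closed model containing $P$ satisfies (i). Condition (ii) involves one fixed table, and $Z$ has no effect on it.

\begin{definition}[Scores]\label{def:score}
An \emph{$m$-term score} is a function, given by its factors, of the form
\[
w(x,y,z)=\sum_{i=1}^m\lambda_i\,c_i(z)\,\phi_i(x)\,\psi_i(y),\qquad
\lambda_i\ge0,\quad \sum_i\lambda_i\le1,\quad |c_i|\le 1,\quad 0\le\phi_i,\psi_i\le1 .
\]
\end{definition}

The factors are otherwise arbitrary. A decision tree with $m$ leaves and coordinate splits, divided by $m$, is a score. After rescaling, so are boosted tree ensembles (the classifier used in \cite{mc}) and linear models in bounded product features. If $\cX$ and $\cY$ are finite, every $[0,1]$-valued classifier divided by $|\cX||\cY|$ is a score.

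A \emph{classifier algorithm} $\cA$ receives a mimic and replies with a score. It may be randomized and adaptive, and may use its own data or even know $P$. It does not see the samples and coins that we draw later.

\begin{definition}[Coverage]\label{def:cover}
A mimic $q_0$ \emph{$(\Gamma,\eps)$-covers} $P$ if there is a probability kernel $u(y,z)\,q_0(dy|z)$, with $0\le u\le\Gamma$, whose joint law with $P_Z$ is within total variation distance $\eps$ of $P_{YZ}$.
\end{definition}

This quantifies the support condition of \cite{mc}. If $P_{YZ}\ll P_Z\otimes q_0$, then truncating the density and assigning the lost mass according to $q_0$ gives a finite $\Gamma$ for every $\eps$. For finite $\cY$, the uniform mimic covers every $P$ with $\Gamma=|\cY|$.

Algorithm \ref{alg:main} repeats the following steps.

a) \textbf{Mimic:} Draw several candidates from $q_0$ and select one using the current weights.

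b) \textbf{Classify:} Ask $\cA$ for a score, and accept $\cH_0$ if its advantage is small.

c) \textbf{Drop $X$:} Otherwise use the base test to learn a function of $(y,z)$ alone with nearly the same advantage. This routine, $\DROP$, is specified in Appendix \ref{app:drop}.

d) \textbf{Reweight:} Use that function to update the weights.

\textbf{Note:} To \emph{estimate} a quantity is to average over fresh samples. An estimate is \emph{accurate} if it is within $\eps$ of the truth. By Hoeffding's inequality, $O(\eps^{-2}\log(2/\eta))$ samples make it accurate with probability $1-\eta$.

\begin{algorithm}[htbp]
\caption{Mimic and Classify from a base test}\label{alg:main}
\begin{algorithmic}[1]
\Require Samples from $P$, base test $T$, initial mimic $q_0$, classifier algorithm $\cA$, parameters $n,\eps,\Delta,\gamma,\Gamma,\alpha$.
\Ensure $\cH_0$ together with a pair $(q,w)$, or $\cH_1$.
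\State Set $F=0$, $L=\lceil\Gamma\log(1/\eps)\rceil$, $R=\lfloor\eps^{-2}\log L\rfloor+1$ and $\eta=\alpha/(2R)$.
\For{$t=1,\dots,R$}
\State Let $q(\cdot|z)$ draw $Y_1,\dots,Y_L$ i.i.d.\ from $q_0(\cdot|z)$ and output $Y_j$ with probability $\propto e^{F(Y_j,z)}$.
\State Let $w=\cA(q)$. Estimate $\adv(w,q)$ with failure probability $\eta$.
\State If the estimate is at most $14\eps$, return $\cH_0$ and $(q,w)$.
\State Let $f=\DROP(w,q,\eta)$. If $\DROP$ gives up, return $\cH_1$.
\State Replace $F$ by $F+\eps f$.
\EndFor
\State Return $\cH_1$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results with an Arbitrary Base Test}

In running times, a call to $T$, $q_0$, $\cA$ or a factor of a score counts as one step. The notation $\tilde O$ hides powers of $\log(nmR/(\Delta\eps\alpha))$.

\begin{theorem}\label{thm:main}
Let $T$ be an $(n,\eps,\Delta)$-base test for $P$ with slack $\gamma$, and let $q_0$ $(\Gamma,\eps)$-cover $P$. For every classifier algorithm $\cA$ that replies with $m$-term scores, with probability at least $1-\alpha$, Algorithm \ref{alg:main} returns $\cH_0$, a mimic $q$ and the reply $w=\cA(q)$ such that
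\[
\adv(w,q)\le15\eps .
\]
On every input it calls $\cA$ at most $R$ times and draws at most
\[
N=\tilde O\Big(\frac{m\,n^2\log L}{\gamma^3\Delta^2\eps^6}\Big)
\]
samples besides those used by $\cA$. With the other parameters fixed, $N=O(n^2)$. The running time, and the time to sample from $q$, are polynomial in $N$ and $L$.
\end{theorem}

Slack affects only the exponent. By the next lemma the theorem applies to \emph{every} base test, with $N=O(n^{7/2})$ when the other parameters are fixed.

\begin{lemma}\label{lem:slack}
An $(n,\eps,\Delta)$-base test is an $(n,\eps,\Delta/2)$-base test with slack $\min\{\eps,\Delta/(4\sqrt n)\}$.
\end{lemma}

\textbf{Remark:} If $\cA$ maximizes the advantage over a class $\cW$ to within $\eps$, then $q$ fools all of $\cW$ to within $16\eps$. The mimic may nevertheless be far from $P_{Y|Z}$. This is the loose sense in which the CI distribution has to be imitated.

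\textbf{Remark:} The proof is unchanged if the $\phi_i$ also depend on $z$, provided Definition \ref{def:base}(i) holds for the corresponding views. This is automatic for a test valid on a closed model that leaves $P_{X|Z}$ unrestricted. In such a model with finite $\cY$, every $[0,1]$-valued classifier is allowed after division by $|\cY|$, including any neural network.

Proofs are in the appendices.

\subsection{Tests and Cross-Entropy}

Let $P$ be a law of $(W,Z)$, with $W$ finite-valued. For a positive kernel $p(\cdot|z)$ put $\Phi(p)=-\EE_P\log p(W|Z)\ge0$. For a bounded function $h$ of $(W,Z)$, the \emph{tilt} $p^h$ is the kernel proportional to $p\,e^{h}$. We write $Ph$ for $\int h\,dP$.

\begin{lemma}[folklore]\label{lem:tilt}
Let $Q=P_Z\otimes p$. For every bounded function $\xi(z)$ with $h-\xi\le1$,
\[
\Phi(p)-\Phi(p^h)\ge Ph-Qh-Q(h-\xi)^2 .
\]
\end{lemma}

A test returns only one bit, but it can be made to supply a tilt.

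\begin{lemma}\label{lem:hybrid}
Let $P,Q$ be laws on a common space. Let $\tau$ be a randomized $0/1$ function of $n$ points with $\EE_{P^n}\tau-\EE_{Q^n}\tau\ge\Delta$. From $2n$ samples, each drawn from a random mixture of $P$ and $Q$, one can construct a function $h$ with values in $[0,1/2]$, evaluated by $n$ calls to $\tau$, such that
\[
\EE\big[Ph-Qh-Q(h-\xi)^2\big]\ge\frac{\Delta^2}{8n}
\]
for a random constant $\xi\in[0,1/2]$.
\end{lemma}

The proof is a hybrid argument as in \cite{vadhan,kl}, averaged over subsamples. The averaging reduces the variance for the same reason that bagging is stable \cite{sbw}.

\subsection{Analysis of Algorithm \ref{alg:main}}

Under $\cH_0$, access to $X$ does not lower the Bayes error \cite[Theorem 4]{mc}. For classifiers that have to be learned this can fail, because $X$ may reveal a function of $Z$ that is hard to learn. Our central step shows that a base test rules this out, for every mimic and without any coverage.

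\begin{theorem}\label{thm:drop}
Let $T$ be an $(n,\eps,\Delta)$-base test for $P$ with slack $\gamma$. For every mimic $q$ and $m$-term score $w$, with probability at least $1-\eta$, $\DROP(w,q,\eta)$ returns $f:\cY\times\cZ\to[-1,1]$ with
\[
\adv(f,q)\ge\adv(w,q)-7\eps .
\]
With $J=n/(\Delta^2\eps)+\eps^{-2}$, the number of samples it draws on any input is
\[
O\Big(m\log\frac{2m}{\eta}\,\Big[\frac{n^2}{\gamma^3\Delta^2\eps^2}+\frac{J}{\eps^2}\log\frac{mJ}{\eta}\Big]\Big).
\]
\end{theorem}

For each term of $w$, we fit a joint table $p(z)$ for the two bits, and allow the bits to be \emph{dependent}. Consider a set of $z$ on which $p(z)$ is nearly constant and dependent. Adding suitable noise to each bit turns the simulated data there into the alternative $r_\eps$. The same noise turns the real data into a view. So $T$ separates them, and Lemma \ref{lem:hybrid} improves the fit. This can happen only a bounded number of times in expectation, so the fitted tables become nearly independent. They need not become correct, but their first marginal can be made to stand in for $\phi_i(X)$.

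\subsection{Finite Samples and p-values}\label{sec:finite}

For a class $\cW$, let
\[
\rho_{\cW}(P)=\inf_q\ \sup_{w\in\cW}\adv(w,q),
\]
where $q$ ranges over all kernels. This measures the dependence that no mimic can hide from $\cW$.

\begin{corollary}\label{cor:test}
Suppose $T$ and $q_0$ satisfy the hypotheses of Theorem \ref{thm:main} for all $P\in\cN$. Then Algorithm \ref{alg:main} has level $\alpha$ on $\cN$ for every $\cA$. Let $P$ be any law with $\rho_\cW(P)>16\eps$. If, with probability $1-\alpha'$, every reply of $\cA$ has advantage at least the supremum over $\cW$ minus $\eps$, then the power at $P$ is at least $1-\alpha-\alpha'$.
\end{corollary}

No model or coverage assumption is placed on the alternative. To obtain a \textbf{p-value}, run the test at $\alpha=1/2,1/4,\dots$ as far as the data allow, and report $2^{-j}$, where $j$ is the number of consecutive initial rejections.

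\begin{corollary}\label{cor:omni}
Suppose that for every $\eps$ some test is a base test for all $P\in\cN$, with $n$ and $\Delta>0$ depending arbitrarily on $\eps$. Then for every $\alpha$ there are tests with level $\alpha$ on $\cN$ at every sample size whose power tends to one at every conditionally dependent law.
\end{corollary}

\subsection{Equivalence of Testing with Mimicking and Classifying}

Fix finite sets $\cX,\cY$. For each $k$, let $\cN_k$ be a closed model with $\cZ=\{0,1\}^k$, and let $\cD_k$ be its set of $Z$-marginals. Let $\cC_k$ be a class of Boolean functions of $z$ that contains the constants and is closed under complement. Let $\cW_k$ consist of all $w$ such that $w(x,y,\cdot)\in\cC_k$ for every $x,y$. Here \emph{efficient} means time polynomial in $k$ and $1/\delta$, for an input accuracy $\delta\in(0,1)$.

\begin{theorem}\label{thm:equiv}
Statement \textbf{(T)} holds if and only if both \textbf{(M)} and \textbf{(C)} hold.
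\begin{itemize}
\item[\textbf{(T)}] An efficient test has level $1/3$ on $\cN_k$, and power at least $2/3$ at every $P$ with $P_Z\in\cD_k$ and $\rho_{\cW_k}(P)\ge\delta$.
\item[\textbf{(M)}] An efficient procedure does the following for every $P\in\cN_k$ and every classifier algorithm with arbitrary $[0,1]$-valued replies. It queries efficiently samplable mimics and, with probability at least $0.9$, returns a query $q$ and its reply $w$ with $\adv(w,q)\le\delta$.
\item[\textbf{(C)}] An efficient, possibly improper, agnostic learner for $\cC_k$ has excess error at most $\delta$ with probability at least $3/4$, under every marginal in $\cD_k$.
\end{itemize}
\end{theorem}

\textbf{Remark:} Condition \textbf{(M)} does not mention $\cC_k$, and \textbf{(C)} does not mention the conditional laws in $\cN_k$. The two modules of \cite{mc} are thus the only two computational obstacles, and each can be overcome separately.

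\section{Candidate Base Tests}\label{sec:cand}

A base test need not estimate anything, as two closed models illustrate.

\textbf{Bounded variation:} Let $Z$ be real, and let the path $z\mapsto P_{Y|Z=z}$ have length at most $V$ in total variation. Sort the sample by $Z$, form disjoint pairs $(i,j)$ of neighbors, and sum the products $(B_i-B_j)(B'_i-B'_j)$. Given the $Z$'s, these are independent. Their means sum to at most $V$ under a view, and each equals $\eps/2$ under $r_\eps$. So $n=O(V/\eps+\eps^{-2})$ gives $\Delta=1/3$, whatever $\cX$ and $\cY$ are.

\textbf{Two unlearnable conditionals:} Let $Z\in[0,1]$. On $[0,1/2]$, let $P_{X|Z=z}$ be constant and $P_{Y|Z=z}$ arbitrary. On $(1/2,1]$, exchange the roles. An ordinary independence test on the more populated half is a base test with $n=O(\eps^{-2})$. Neither conditional law can be estimated uniformly from any finite sample, since each is an arbitrary function on an interval. Theorem \ref{thm:main} therefore cannot be strengthened to give an accurate generator.

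\section{Lower Bounds}\label{sec:lower}

Both bounds hold regardless of running time. The first shows that $O(n^2)$ in Theorem \ref{thm:main} is optimal.

\begin{theorem}\label{thm:quad}
Fix $\eps<1/120$ and $\alpha<1/2$. For every $d$ there is a closed model with binary $X,Y$ that has a base test with $n=O(\sqrt d/\eps^2)$, $\Delta=1/3$ and slack $\eps/8$, but on which every procedure with the guarantee of Theorem \ref{thm:main} needs more than $d/2=\Omega(\eps^4n^2)$ samples.
\end{theorem}

The second shows that some restriction on the classifier is needed when $X$ and $Y$ are high-dimensional.

\begin{theorem}\label{thm:rank}
For $k\ge5$ there is a family of CI laws with $\cX=\cY=\mathbb F_2^k$ and the following properties. The uniform mimic covers every member with $\Gamma=2$. For every $\eps$ the family has a common base test with $\Delta=1/3$ and $n=O(\eps^{-4})$, uniformly in $k$. Yet for any procedure that outputs a mimic $q$ from at most $(2^k-1)/20$ samples, the fixed classifier $w=\one\{\langle x,y\rangle=1\}$ has $\EE\,\adv(w,q)\ge0.4$ on some member.
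\end{theorem}

\section{Conclusion and Future Work}

In a closed null model, a test for two correlated bits is enough to train a generator, and hence to run Mimic and Classify with finite-sample validity. The reduction is meant as a structural result. We have not optimized its dependence on $\eps$ or evaluated it empirically. For base tests without slack, the best sample exponent lies between $2$ and $7/2$ and remains open. Models that fix the law of $Z$, or impose a parametric form on the noise, are usually not closed. For them our results require a test that is also valid on the views, and it would be useful to know when this can be relaxed.

\appendix

\section{Exact Methodology of \DROP}\label{app:drop}

For a table $r$, let $\kappa(r)=r_{11}r_{00}-r_{10}r_{01}$ be the covariance of its two bits. Then $|\kappa|\le1/4$, $|\kappa(r)-\kappa(r')|\le\|r-r'\|_1$ and $\kappa(r_\eps)=\eps/4$.

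Fix a grid of $M=O(\gamma^{-3})$ tables and a rounding map $[\cdot]$ onto it with $\|r-[r]\|_1\le\gamma$. Call a grid table $r$ \emph{dependent} if $|\kappa(r)|\ge\eps$. For such $r$, the channel $\Lambda_r$ replaces $(b,b')$ by independent bits with means
\begin{equation}\label{eq:channel}
\frac{1+(b-\EE_rB)}{2}\qquad\text{and}\qquad\frac{1+\frac{\eps}{\kappa(r)}(b'-\EE_rB')}{2}.
\end{equation}
Both numbers lie in $[0,1]$. If the input has law $r$, the outputs are fair and have correlation $\eps$. Thus $\Lambda_r$ maps $r$ to $r_\eps$.

Write the mimic as $\hat Y=G(Z,\omega)$, with an independent seed $\omega$. Each term $(c,\phi,\psi)$ of $w$ is treated separately. Let $P^\circ$ be the view $(B,B',Z)$ defined by $\phi$, $\psi$ and $S=\cZ$. We seek $a:\cZ\to[0,1]$ with a small \emph{residual}
\[
\mathcal R(a)=\EE\big[c(Z)\,(\phi(X)-a(Z))\,(\psi(Y)-\psi(\hat Y))\big].
\]
A \emph{run} maintains a table $p(z)$, initially uniform, and a \emph{credit}, initially $0$. Put $S_r=\{z:[p(z)]=r\}$, and let $\beta$ be the total $P_Z$-mass of the sets $S_r$ with $r$ dependent. While the credit is below $3$, the run performs the following round.

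\begin{enumerate}
\item Estimate $\beta$.
\item \textbf{Test step,} if the estimate is at least $3\eps$. Draw $\lceil8nM/\eps\rceil$ fresh samples from $P^\circ$. Let $Q=P_Z\otimes p$. For each dependent $r$ such that $S_r$ receives at least $2n$ samples, use the first $2n$ to construct the function $h_r$ of Lemma \ref{lem:hybrid}. The two laws are $P^\circ(\cdot|S_r)$ and $Q(\cdot|S_r)$, and $\tau$ indicates that $T$ accepts after $\Lambda_r$ has been applied to every point. (A sample from the first law becomes one from the second by redrawing its bits from $p(z)$.) Let $h=h_r$ on these sets and $h=0$ elsewhere. Replace $p$ by $p^h$ and add $\Delta^2\eps/(16n)$ to the credit.
\item \textbf{Score step,} otherwise. Let $a(z)=\EE_{p(z)}B$ and estimate $\mathcal R(a)$. If the estimate is at most $6\eps$, return $a$. If not, draw a fresh seed $\omega$ and set
\[
v_\omega(b,b',z)=c(z)\,(b-a(z))\,\big(b'-\psi(G(z,\omega))\big).
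\]
Replace $p$ by $p^{\eps v_\omega}$ and add $\eps^2$ to the credit.
\end{enumerate}

A run whose credit reaches $3$ is abandoned. We make up to $\lceil\log_2(2m/\eta)\rceil$ independent runs per term, and $\DROP$ gives up if all runs for some term are abandoned. A run has $O(J)$ rounds, and the estimates are sized so that all of them, over all runs and terms, are accurate with probability at least $1-\eta/2$. If the terms return $a_1,\dots,a_m$, the output is
\[
f(y,z)=\sum_{i=1}^m\lambda_i\,c_i(z)\,a_i(z)\,\psi_i(y).
\]

\section{Relation between Tests and Cross-Entropy}

\subsection{Proof of Lemma \ref{lem:slack}}
The entries of $r_\eps$ are at least $1/8$. So $\|r-r_\eps\|_1\le\gamma$ implies $\mathrm{KL}(r\|r_\eps)\le\chi^2(r\|r_\eps)\le8\gamma^2$. By the chain rule and Pinsker's inequality, the perturbation moves the law of $n$ samples by at most $2\gamma\sqrt n\le\Delta/2$ in total variation. \qed

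\subsection{Proof of Lemma \ref{lem:tilt}}
Subtracting $\xi(z)$ from $h$ changes neither $p^h$ nor $Ph-Qh$, so take $\xi=0$. Using $\log s\le s-1$, and $e^s\le1+s+s^2$ for $s\le1$,
\[
\Phi(p)-\Phi(p^h)=Ph-\EE\log\sum_{j}p(j|Z)e^{h(j,Z)}\ge Ph-Q(h+h^2).
\]
This is the claim. \qed

\subsection{Proof of Lemma \ref{lem:hybrid}}
\textbf{Construction.} Draw $\theta$ uniformly from $[0,1]$, put $\nu=(1-\theta^2)P+\theta^2Q$, and draw $U_1,\dots,U_{2n}$ i.i.d.\ from $\nu$. A \emph{probe} consists of a uniform ordered list of $n-1$ distinct indices, a uniform insertion position, and coins for $\tau$. Its value at $u$ is the output of $\tau$ on the listed points with $u$ inserted. Let $H(u)$ be the average of $n$ independent probes, which are stored. Set
\[
h=\tfrac{\Delta\theta}{2}H,\qquad \xi=\nu h .
\]

\textbf{First moment.} Let $\bar\tau$ be the average of $\tau$ over its coins and over the orderings of its arguments. Put $g_\theta(u)=\int\bar\tau(u,\cdot)\,d\nu^{n-1}$, so that $\EE[H(u)|\theta]=g_\theta(u)$. The polynomial $A(\theta)=\int\bar\tau\,d\nu^n$ satisfies $A'(\theta)=-2n\theta\,(P-Q)g_\theta$ and $A(0)-A(1)\ge\Delta$. Therefore
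\begin{equation}\label{eq:first}
\EE[Ph-Qh]=\frac\Delta2\int_0^1\theta\,(P-Q)g_\theta\,d\theta\ge\frac{\Delta^2}{4n}.
\end{equation}

\textbf{Second moment.} Condition on $\theta$. Let $\bar H(u)=\EE[H(u)|U_1,\dots,U_{2n}]$. This is the average of $\bar\tau(u,U_I)$ over all $I\subseteq[2n]$ of size $n-1$. Take the Hoeffding decomposition
\[
\bar\tau(u_1,\dots,u_n)=\sum_{E\subseteq[n]}\tau_{|E|}(u_E)
\]
under $\nu^n$. For $k\ge1$, the function $\tau_k$ is symmetric and has mean zero in each argument. With $\sigma_k^2=\int\tau_k^2\,d\nu^k$, orthogonality gives $\sum_{k\ge1}\binom nk\sigma_k^2=\Var\,\bar\tau\le1/4$.

A fixed set of $k-1$ indices lies in a uniform $I$ with probability $\pi_k=\binom{n-1}{k-1}/\binom{2n}{k-1}\le2^{1-k}$. Hence
\[
\bar H(u)-\nu\bar H=\sum_{k=1}^n\pi_k\sum_{E\subseteq[2n],\,|E|=k-1}\tau_k(u,U_E).
\]
These terms are orthogonal under $\nu^{2n+1}$. Since $k\pi_k\le1$,
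\[
\EE\,\Var_\nu\bar H=\sum_k\pi_k^2\binom{2n}{k-1}\sigma_k^2=\sum_k\frac{k\pi_k}{n}\binom nk\sigma_k^2\le\frac1{4n}.
\]
Given the $U_i$, the difference $H(u)-\bar H(u)$ has mean zero and variance at most $1/(4n)$ for each $u$. So $\EE\,\Var_\nu H\le1/(2n)$. As $\theta^2Q\le\nu$,
\begin{equation}\label{eq:second}
\EE\,Q(h-\xi)^2=\frac{\Delta^2}{4}\,\EE\big[\theta^2Q(H-\nu H)^2\big]\le\frac{\Delta^2}{4}\,\EE\,\Var_\nu H\le\frac{\Delta^2}{8n}.
\end{equation}
Subtracting \eqref{eq:second} from \eqref{eq:first} proves the lemma. \qed

\section{Analysis of Main Algorithm \ref{alg:main}}

\subsection{Proof of Theorem \ref{thm:drop}}
Fix a term and a run, and let $\Phi$ be the cross-entropy under $P^\circ$. It starts at $\log4$. We first show that, given the past and accurate estimates in the current round, an update lowers $\Phi$ in expectation by at least its credit.

\textbf{Test step.} Here $\beta\ge2\eps$. Let $r$ be dependent, with $P_Z(S_r)>0$.
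\begin{itemize}
\item[(a)] The channel \eqref{eq:channel} acts on the two bits separately. So it maps $P^\circ(\cdot|S_r)$ to a view of $P$, which $T$ rejects with probability at most $\alpha_0$.
\item[(b)] Channels contract $\ell_1$ distance. So for $z\in S_r$ we have $\|\Lambda_rp(z)-r_\eps\|_1\le\|p(z)-r\|_1\le\gamma$. Hence $T$ rejects the image of $Q(\cdot|S_r)$ with probability at least $\alpha_0+\Delta$.
\end{itemize}
Thus $\tau$ satisfies the hypothesis of Lemma \ref{lem:hybrid}. Given which set each sample falls in, the samples in $S_r$ are i.i.d.\ from $P^\circ(\cdot|S_r)$. Apply Lemma \ref{lem:tilt} with $\xi(z)$ equal to the constant of Lemma \ref{lem:hybrid} on each set used, and zero elsewhere. The expected decrease of $\Phi$ is at least
\[
\frac{\Delta^2}{8n}\sum_{r\text{ dependent}}P_Z(S_r)\,\Pr(S_r\text{ receives at least }2n\text{ samples}).
\]
Sets of mass below $\eps/M$ have total mass at most $\eps$. Every other set receives a binomial number of samples with mean at least $8n$. By Chebyshev's inequality, this number is at least $2n$ with probability at least $1/2$. The sum is therefore at least $(\beta-\eps)/2\ge\eps/2$, which gives the credit $\Delta^2\eps/(16n)$.

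\textbf{Score step.} Here $\beta<4\eps$, and an update occurs only if $\mathcal R(a)>5\eps$. By the definition of $B$ and $B'$, we have $\EE_\omega P^\circ v_\omega=\mathcal R(a)$. Since $a(z)$ is the mean of the first bit under $p(z)$, for every $\omega$,
\[
Qv_\omega=\EE\big[c(Z)\,\kappa(p(Z))\big]\le(\eps+\gamma)+\beta/4\le3\eps .
\]
As $|v_\omega|\le1$, Lemma \ref{lem:tilt} with $\xi=0$ gives an expected decrease of at least $\eps(5\eps-3\eps)-\eps^2=\eps^2$.

\textbf{Termination.} Let $E_t$ be the event that the run makes a $t$-th update and that all its estimates before this update were accurate. Let $g_t$ be the credit of that update and $\Phi_t$ the cross-entropy after it. The events $E_t$ decrease, and $E_t$ and $g_t$ are determined before the randomness of the update is drawn. Telescoping and $\Phi\ge0$ give
\[
\EE\sum_tg_t\one_{E_t}\le\EE\sum_t(\Phi_{t-1}-\Phi_t)\one_{E_t}\le\log4 .
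\]
By Markov's inequality, the probability that a run has only accurate estimates and is abandoned is at most $(\log4)/3<1/2$. The probability that this happens to all runs of some term is at most $\eta/2$. So with probability at least $1-\eta$, all estimates are accurate and every term returns $a_i$ with residual $\mathcal R_i(a_i)\le7\eps$. In that case
\[
\adv(w,q)-\adv(f,q)=\sum_i\lambda_i\,\mathcal R_i(a_i)\le7\eps .
\]
Finally, a run has $O(n/(\Delta^2\eps))$ test steps, each using $O(n/(\gamma^3\eps))$ samples. It also makes $O(J)$ estimates, each using $O(\eps^{-2}\log(mJ/\eta))$ samples. This gives the sample bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}
With probability at least $1-2R\eta=1-\alpha$, all estimates of $\adv(w,q)$ are accurate and all calls to $\DROP$ meet their guarantee. Work on this event. If the algorithm returns $\cH_0$, then $\adv(w,q)\le15\eps$. It remains to exclude $R$ updates of $F$.

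\textbf{An ideal selection.} For the analysis, let $\tilde Z=(Z,Y_1,\dots,Y_L)$, with the candidates drawn from $q_0(\cdot|Z)$. Mark each candidate $j$ independently with probability $u(Y_j,Z)/\Gamma$, where $u$ is as in Definition \ref{def:cover}. Let $W$ be the first marked index, or $1$ if there is none. Given $Z$, no index is marked with probability $(1-1/\Gamma)^L\le\eps$. Otherwise $Y_W$ has law $u\,q_0$, as in rejection sampling. Hence $(Y_W,Z)$ is within total variation distance $2\eps$ of $(Y,Z)$, and
\begin{equation}\label{eq:ideal}
\EE f(Y_W,Z)\ge\EE f(Y,Z)-4\eps\qquad\text{whenever }|f|\le1 .
\end{equation}

\textbf{Progress.} Let $\Phi$ be the cross-entropy, for predicting $W$ from $\tilde Z$, of the kernel $p(j|\tilde Z)\propto e^{F(Y_j,Z)}$. It starts at $\log L$. Selecting a candidate by $p$ produces $\hat Y$, and an update of $F$ is the tilt by $h(j,\tilde Z)=\eps f(Y_j,Z)$.

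At an update, $\adv(w,q)>13\eps$, so $\adv(f,q)>6\eps$ by Theorem \ref{thm:drop}. By \eqref{eq:ideal}, $\EE f(Y_W,Z)-\EE f(\hat Y,Z)>2\eps$. Lemma \ref{lem:tilt} shows that $\Phi$ falls by at least $2\eps^2-\eps^2=\eps^2$. Since $R\eps^2>\log L$ and $\Phi\ge0$, there cannot be $R$ updates.

\textbf{Samples.} Multiply the bound of Theorem \ref{thm:drop} by $R$ and add the $R$ outer estimates. The factor $\log n$ multiplies only terms that are at most linear in $n$. So $N=O(n^2)$ when the other parameters are fixed.

\textbf{Time.} Each function $a_i$ is represented by its list of tilts. A test step is evaluated at $z$ by $4n$ calls to $T$ on stored samples. A score step is evaluated by one call to an earlier mimic, \emph{at the same $z$}. We therefore compute all values $a_i(z)$ once, in the order of their construction, and store them. Each call to an earlier mimic then costs $O(LRm)$ steps. Thus the nesting causes no exponential growth, and both sampling and training take time polynomial in $N$ and $L$. \qed

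\textbf{Note:} Exact real arithmetic is inessential. Rounding the probabilities of a kernel by factors within $e^{\pm\zeta}$ changes $\Phi$ by at most $\zeta$. Drawing $\theta$ from a grid of mesh $\zeta$ changes \eqref{eq:first} by $O(n\zeta)$. All tilts are bounded by $1$, so the logarithms of the fitted probabilities stay polynomially bounded. Polynomially many bits therefore preserve at least half of each guaranteed decrease, and doubling the budgets suffices.

\section{Corollaries of Theorem \ref{thm:main}}

\subsection{Proof of Corollary \ref{cor:test}}
The level is Theorem \ref{thm:main}. Under the alternative, with probability at least $1-\alpha-\alpha'$, every reply has advantage above $15\eps$ and every estimate of $\adv(w,q)$ is accurate. All these estimates then exceed $14\eps$, so $\cH_0$ is never returned. \qed

\subsection{Proof of Corollary \ref{cor:omni}}
Fix countable generating algebras on $\cX,\cY,\cZ$. If $P$ is not CI, a monotone class argument gives sets $A,A'$ in the first two algebras such that
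\[
C(z)=\Cov\big(\one_A(X),\one_{A'}(Y)\mid Z=z\big)
\]
is not almost surely zero. Consider the two-term score
\[
w=\tfrac12\,\mathrm{sign}(C(z))\,\big(\one_A(x)-P(X\in A|Z=z)\big)\,\one_{A'}(y).
\]
It has mean zero under every mimic, so $\adv(w,q)=\frac12\EE|C(Z)|>0$ for all $q$. Approximating its two coefficient functions in $L^1(P_Z)$ changes the advantage by a small amount, uniformly in $q$. We may approximate by rational simple functions on the third algebra. Hence there is a fixed list $w_1,w_2,\dots$ of two-term scores, each reading $Y$ through one bit, such that every non-CI law has $\inf_q\adv(w_j,q)>0$ for some $j$.

At stage $k$, for all $j,l\le k$, run Algorithm \ref{alg:main} with the constant reply $w_j$, with $\eps=2^{-l-1}$ and with error probability $\alpha/k^3$. In that run, replace $Y$ by the bit that $w_j$ reads and let $q_0$ be uniform, so $\Gamma=2$. Views of the reduced law are views of $P$, so the base tests apply through Lemma \ref{lem:slack}. Reject if any run rejects.

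By Corollary \ref{cor:test}, stage $k$ has level $\alpha/k$, and its power at any fixed non-CI law tends to one. It needs a finite number of samples that does not depend on $P$. At sample size $s$, use the largest affordable stage $k\le s$, and accept if there is none. \qed

\section{Equivalence -- Proof of Theorem \ref{thm:equiv}}

Let $K=|\cX||\cY|$.

\textbf{(T) implies (M).} The class $\cW_k$ contains $\one\{x=y\}$. Under $r_\eps\otimes\mu$, this function has advantage at least $\eps/2$ against every mimic. The model is closed, so $\cD_k$ is closed under conditioning. Hence the test in \textbf{(T)}, at accuracy $\eps/2$, is a base test with $\Delta=1/3$ for every $P\in\cN_k$. Apply Lemma \ref{lem:slack} and Theorem \ref{thm:main} with $\eps=\delta/(15K)$, $\alpha=0.1$ and uniform $q_0$, dividing each reply by $K$.

\textbf{(T) implies (C).} We use the learning-by-refutation lemma of Kothari and Livni \cite{kl}, which states the following. Suppose an algorithm receives $s$ labeled examples $(Z,\ell)$ with $Z\sim\mu$. Suppose it accepts with probability at least $2/3$ when the labels are independent fair bits, and rejects with probability at least $2/3$ when $\Pr(\ell=c(Z))\ge(1+\delta_1)/2$ for some $c\in\cC$. Then $\cC$ is agnostically learnable under $\mu$ with excess error $\delta_1+\delta_2$, with overhead polynomial in $s$ and $1/\delta_2$. The reduction accesses $\mu$ only through examples.

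Given $(Z,\ell)$, draw an independent fair bit $X$ and put $Y=X\oplus\ell$. If the labels are independent fair bits, the resulting law is a view with $\phi=\psi=1/2$, so it lies in $\cN_k$. For $c\in\cC_k$, let $w=\one\{x,y\in\{0,1\},\ x\oplus y=c(z)\}$, which belongs to $\cW_k$. Its mean is $\Pr(\ell=c(Z))$ on real data. Under any mimic its mean is at most $1/2$, because $X$ is independent of $(\hat Y,Z)$. So $\rho_{\cW_k}\ge\delta_1/2$ in the second case of the lemma. The test in \textbf{(T)} at accuracy $\delta_1/2$ is therefore the required algorithm. Take $\delta_1=\delta_2=\delta/2$.

\textbf{(M) and (C) imply (T).} We build a classifier algorithm. Given $q$, for each $(x,y)$ put
\[
D=\one\{X=x,Y=y\}-\one\{X=x,\hat Y=y\},
\]
and give $Z$ a label $\ell$ with conditional mean $(1+D)/2$. A Boolean function $c$ has error $\Pr(\ell=1)-\EE[c(Z)D]$. Let $w(x,y,\cdot)$ be the agnostic learner's output at excess error $\delta/(4K)$. Summing over $(x,y)$ gives
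\[
\adv(w,q)\ge\sup_{w'\in\cW_k}\adv(w',q)-\delta/4 .
\]
By repetition and validation, this holds for all of polynomially many queries with probability at least $0.9$. The time to evaluate $w$ is bounded by a polynomial that does not depend on $q$.

Run \textbf{(M)} at accuracy $\delta/4$ with this classifier algorithm, stopping it at its time bound. Accept if and only if it returns a query and its reply whose empirical advantage on $O(\delta^{-2})$ fresh samples is at most $\delta/2$. Under $\cN_k$, with probability at least $0.9$ the returned pair has advantage at most $\delta/4$. Under the alternative, with probability at least $0.9$ every pair has advantage at least $3\delta/4$. Hoeffding's inequality makes both error probabilities less than $1/3$. \qed

\section{Lower Bounds -- Proofs of Theorems \ref{thm:quad} and \ref{thm:rank}}

\subsection{Proof of Theorem \ref{thm:quad}}
Take all CI laws with binary $X,Y$ and $\cZ=[d]$. This model is closed, and the uniform mimic covers it with $\Gamma=2$.

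\textbf{The base test.} Split the sample into blocks of size $s=\lceil2\sqrt d\rceil+1$. The probability that a block has distinct $Z$-values is largest for uniform $Z$, by Maclaurin's inequality. So it is at most $e^{-s(s-1)/(2d)}<1/2$. In each block, record $(B_i-B_j)(B'_i-B'_j)$ for the first pair with $Z_i=Z_j$, or $0$ if there is none. Given the $Z$'s, this product has mean $2\kappa(r(Z_i))$, where $r(z)$ is the conditional table. The record thus has mean $0$ under the model. If $\|r(z)-r_\eps\|_1\le\eps/8$ for all $z$, then $\kappa(r(z))\ge\eps/8$ and the record has mean at least $\eps/8$. Thresholding the average of $O(\eps^{-2})$ blocks gives $\Delta=1/3$.

\textbf{The mimic.} Let $Z$ be uniform and $X=Y=\sigma(Z)$, for a uniformly random $\sigma:[d]\to\{0,1\}$. Let $\cA$ always reply with the two-term score $w=\frac12\one\{x=y\}$. Then $\adv(w,q)=\frac12\Pr(\hat Y\ne\sigma(Z))$.

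Condition on at most $d/2$ samples and on the coins of the procedure, and suppose it returns a mimic. The set $U$ of unseen points has mass at least $1/2$, and $\sigma$ is still uniformly random on $U$. Flipping $\sigma$ on $U$ replaces $e=\Pr(\hat Y\ne\sigma(Z),\,Z\in U)$ by $P_Z(U)-e$. So $e\ge1/4$ with probability at least $1/2$, and then $\adv(w,q)\ge1/8>15\eps$. For some $\sigma$, the procedure thus fails with probability at least $1/2>\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:rank}}
Let $d=2^k-1$ and let $Z$ be uniform on $[d]$. For a bijection $\sigma:[d]\to\mathbb F_2^k\setminus\{0\}$, let $X=\sigma(Z)$, and let $Y$ be uniform on $\{y:\langle X,y\rangle=1\}$. This law is CI because $X$ is a function of $Z$. The uniform mimic covers it with $\Gamma=2$.

\textbf{The base test.} Consider a view with $Z$-marginal $\mu$. In terms of the Fourier coefficients of $\psi$,
\[
g(z):=\EE[B'|Z=z]=\hat\psi(0)-\hat\psi(\sigma(z)).
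\]
By Parseval's identity, $\sum_z(g(z)-\hat\psi(0))^2\le1$.

Draw $s$ samples. Make each observed value of $Z$ a stratum, and let the unseen set $U$ be one more stratum. Put $\vartheta=\EE\,\Cov(B,B'\mid\text{stratum})$. Under a view, only $U$ contributes. Conditional independence and the Cauchy--Schwarz inequality give
\[
\vartheta^2\le\sum_{z\in U}\mu(z)\,(g(z)-\hat\psi(0))^2 .
\]
Since $\mu(z)(1-\mu(z))^s\le1/s$, the right side has mean at most $1/s$. For a suitable $s=O(\eps^{-2})$, we get $|\vartheta|\le\eps/16$ with probability at least $0.9$. Under $r_\eps\otimes\mu$, we have $\vartheta=\eps/4$.

Each stratum contributes $(r_{11}r_{00}-r_{10}r_{01})/\|r\|_1$ to $\vartheta$, where $r$ is its unnormalized table. This expression has bounded partial derivatives. So $\vartheta$ is $O(1)$-Lipschitz in $\ell_1$ as a function of a law on at most $4(s+1)$ points. With $O(s/\eps^2)$ fresh samples, its plug-in estimate is within $\eps/32$ with probability at least $0.9$. Rejecting above $\eps/8$ gives the base test.

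\textbf{The mimic.} Take $\sigma$ uniformly random and condition on at most $d/20$ samples. For unseen $z$, the value $\sigma(z)$ is uniform on at least $0.95d$ vectors. For any $y$, at most $(d+1)/2$ of them have inner product $1$ with $y$. Since $d\ge31$, averaging over $\sigma$ and the samples gives
\[
\Pr\big(\langle X,\hat Y\rangle=1\big)\le\frac1{20}+\frac{d+1}{1.9\,d}<0.6 .
\]
On real data $\langle X,Y\rangle=1$ always. So the expected advantage exceeds $0.4$ for some $\sigma$. \qed

\end{document}
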